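# Simpler Proofs for Verification with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amit, Goldwasser and Rothblum [ECCC 2026] study interactive proofs in which each party holds its own noisy copy of the data. Their main impossibility theorem says that, under a cryptographic assumption, some language in $\mathsf{NC}^1$ requires linear communication whenever the honest prover is noisy or the verifier does not know its exact noise rate. We prove both parts by one elementary argument. We view noise as erasure and hide the seed of a pseudorandom generator in a matrix product, which removes the need for min-entropy and the Leftover Hash Lemma.

We also give a short proof of their main positive result, a protocol for verifying the $t$ heaviest Fourier coefficients of a Boolean function to accuracy $\varepsilon$. The new protocol has a single test. It tolerates noise rate $\varepsilon/100$ rather than $O(\varepsilon^4)$, and its sample complexity is independent of $t$.

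## 1 Introduction

An interactive proof lets a weak verifier check a claim about some data with the help of a prover that it does not trust. Usually both parties see the same data. Amit, Goldwasser and Rothblum [AGR26] asked what can be verified when each party has a separately corrupted copy. Their corruptions are random and *persistent*, so reading a location again does not help.

They give a general impossibility theorem, and an efficient protocol for a basic learning problem. In this paper we give simpler, self-contained proofs of both.

### 1.1 The Models

**Noisy proofs of proximity.** In an interactive proof of proximity (IPP) [EKR04, RVW13], the verifier should accept members of a language and reject inputs that are far from it. In a *noisy* IPP, the verifier and the honest prover each query a private copy of the input whose bits were flipped independently. A cheating prover knows the clean input.

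**Noisy PAC verification.** In this variant of the model of [GRSY21], the data is a Boolean function. The honest prover queries its noisy copy, while the verifier only receives random labeled points from its own.

### 1.2 Results

Our first goal is [AGR26, Theorem 1.3], whose formal versions are Theorems 3.3 and 3.4 there.

**Theorem 1.1** (Impossibility of noisy IPPs, informal version of Theorem 3.3). *Suppose that $\mathsf{NC}^1$ contains exponentially hard pseudorandom generators. For all constants $0<\varepsilon<1/2$ and $0<\eta\le\eta_b<1/2$, there is a language in $\mathsf{NC}^1$ whose noisy IPPs with proximity parameter $\varepsilon$ need $\Omega(n)$ communication in each of two settings:*

1. *Both parties have noise rate $\eta$, which they know.*
2. *The verifier knows only the bound $\eta_b$ on its noise rate, and the honest prover may be clean.*

*The verifier runs in polynomial time. Its queries, the number of rounds and the prover's time are unrestricted.*

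Our second result strengthens [AGR26, Theorem 1.8], whose formal versions are Theorems 5.15 and 5.22 there.

**Theorem 1.2** (Heavy Fourier coefficients, informal version of Theorem 4.4). *The $t$ heaviest Fourier coefficients of a Boolean function can be verified to accuracy $\varepsilon$ with three messages and $O(1/\varepsilon^2)$ noisy samples. Both parties are efficient. Their noise rates may be unknown and different, provided that each is at most $\varepsilon/100$.*

The original protocol needs noise rate $O(\varepsilon^4)$ and $\mathrm{poly}(t/\varepsilon)$ samples. Assuming the hardness of Learning Parity with Noise, [AGR26, Theorem 5.18] rules out protocols of our efficiency at noise rate $\varepsilon$. Under that assumption, our noise tolerance is therefore optimal up to a constant factor.

We do not revisit the separate results of [AGR26] on robust IPPs, or their constructions of noisy IPPs (Theorems 1.4–1.7 there).

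### 1.3 Technical Overview

#### 1.3.1 The Lower Bound

We keep the outline of [AGR26]. Each member of the language contains a pseudorandom block whose seed is determined by the clean input but hidden by noise. A protocol with little communication then breaks the generator.

To hide the seed, [AGR26] bound the min-entropy that remains after two noisy observations and apply the Leftover Hash Lemma to a Toeplitz hash family. We let the seed be the product $AW$ of two matrices in the input. Flipping a bit with probability $\eta$ is the same as overwriting it by a random bit with probability $2\eta$. So a constant fraction of the entries of $W$ are overwritten in *both* copies, and these unseen entries already make $AW$ uniform.

The remaining steps also become shorter. The two settings share one proof. For an unknown rate, we use completeness at rate $\eta_b$ and soundness at rate $0$, so there is no need to compose noise channels. We evaluate the best prover by estimating one number per transcript, which avoids a union bound over prover strategies.

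#### 1.3.2 The Fourier Protocol

The proof in [AGR26] first builds a query algorithm that estimates fourth moments of the spectrum despite adversarial errors. It combines this with a noisy Goldreich–Levin algorithm, applies a noisy query-to-samples compiler, and finally recalibrates for unknown rates. Taking fourth roots causes the restriction $\eta=O(\varepsilon^4)$.

We instead ask the prover for the entire truth table of the function on a small random affine subspace through one of the verifier's samples. The verifier computes the spectrum of this table exactly. If the claimed set of coefficients omits a heavy one, the true table reveals this. Changing a $\Delta$ fraction of a table moves each coefficient by at most $2\Delta$, so concealing the omission requires an $\Omega(\varepsilon)$ fraction of lies. The hidden sample detects these lies at the same rate. About the noise, we use only that both copies are close to the clean function.

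### 1.4 Related Work

Pseudorandom generators were used for IPP lower bounds by Kalai and Rothblum [KR15], and the idea of hiding the seed behind the noise is due to [AGR26]. Our erasure argument is the rank argument behind coset coding for wiretap channels [Wyn75, OW84]; see also [SST+10]. Claim 3.2 is a form of the simulation of Goldreich and Håstad [GH98].

Hiding a sample among points that the prover must label comes from [GRSY21, GJK+24]. Random linear hashing of the spectrum appears in [GOS+11, GJK+24], and restriction to a random subspace is a standard way to estimate distances [HL13]. The closest precedent for Lemma 4.3 is the analysis of such restrictions by Bhattacharyya, Grigorescu, Raghavendra and Shapira [BGRS12, Section 4]. Like them, we control large coefficients individually and small ones through the fourth moment. What we add is the test of Section 4.3, which applies this analysis directly to the prover's tables.

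**Organization.** Section 2 defines noisy IPPs. Section 3 proves Theorem 1.1. Section 4, which is independent of Section 3, proves Theorem 1.2.

## 2 Noisy IPPs

We write $\Delta$ for relative Hamming distance. A *$\rho$-noisy copy* of a string or truth table is obtained by flipping each entry independently with probability $\rho$. We use Hoeffding's inequality in this form: an average of $T$ independent $[0,1]$-valued variables deviates from its mean by $\kappa$ or more, in a given direction, with probability at most $e^{-2\kappa^2T}$.

**Definition 2.1** (Noisy IPP [AGR26]). *Let $\mathcal L$ be a language and $\varepsilon$ a proximity parameter. On input $z\in\{0,1\}^n$, the honest prover $\mathcal P$ and the verifier $\mathcal V$ get oracle access to independent noisy copies $u$ and $v$ of $z$, at rates $\eta_P$ and $\eta_V$. We call $(u,v)$ the* views *of $z$. We require:*

- ***Completeness.*** *For $z\in\mathcal L$, the verifier accepts $\mathcal P$ with probability at least $2/3$.*
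- ***Soundness.*** *For $\Delta(z,\mathcal L)>\varepsilon$, the verifier accepts any prover with probability at most $1/3$, even one that is unbounded and knows $z$ and $\eta_V$.*

*Probabilities include the noise. With* known rates, *the parties are given $\eta_P$ and $\eta_V$. With an* unknown rate, *$\mathcal V$ is given only a bound $\eta_b$, and both conditions must hold for every $\eta_V\in[0,\eta_b]$.*

As usual, messages are nonempty, and the verifier rejects if the communication bound is exceeded. The class $\mathsf{NC}^1$ is logspace-uniform. We use the same assumption as [AGR26].

**Assumption 2.2** (Exponentially hard generators). *For every constant integer $\lambda>1$, there are a constant $\alpha>0$ and a family $G:\{0,1\}^k\to\{0,1\}^{\lambda k}$ in $\mathsf{NC}^1$ with the following property. Every randomized algorithm running in time $2^{\alpha k}$ has advantage $o(1)$ in distinguishing the output of $G$ on a uniform seed from a uniform string.*

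As in [AGR26], arbitrary constant stretch is obtained from a length-doubling generator by composing it a constant number of times.

## 3 Impossibility of Noisy IPPs

### 3.1 The Hard Language

Fix constants $\varepsilon,\eta\in(0,1/2)$. Let $r=\lceil 1/\eta^2\rceil$ and $\lambda=\lceil r/(1/2-\varepsilon)^2\rceil$, and let $G$ be a generator of stretch $\lambda$. We read a $d\times d$ matrix as a seed of length $k=d^2$, and define

$$\mathcal L=\left\{(A,\,W,\,G(AW))\;:\;d\ge1,\ A\in\mathbb F_2^{d\times rd},\ W\in\mathbb F_2^{rd\times d}\right\}.$$

The input length is $n=(2r+\lambda)k$. Since matrix multiplication over $\mathbb F_2$ is in $\mathsf{NC}^1$, so is $\mathcal L$.

**Lemma 3.1** (Properties of $\mathcal L$). *As $d\to\infty$, the following hold.*

1. *A uniform $z\in\{0,1\}^n$ satisfies $\Delta(z,\mathcal L)>\varepsilon$ with probability $1-o(1)$.*
2. *Let $A$, $W$ and $S\in\mathbb F_2^{d\times d}$ be independent and uniform. At any rates $\eta_P,\eta_V\in[\eta,1/2)$, the pair of views of $(A,W,G(AW))$ and the pair of views of $(A,W,G(S))$ are at statistical distance $o(1)$.*

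*Proof.* For Item 1, $\mathcal L$ has $2^{2rk}$ members of length $n$. A uniform string is within distance $\varepsilon$ of a given member with probability at most $e^{-2(1/2-\varepsilon)^2n}\le e^{-2rk}$. A union bound finishes this item.

For Item 2, generate the two views by overwriting each bit with a fresh random bit, with probability $2\eta_P$ in one view and $2\eta_V$ in the other. Call an entry of $W$ *lost* if it is overwritten in both views. Entries are lost independently, each with probability at least $4\eta^2$. Let $E$ be the event that, for every $j\in[d]$,

$$\{\text{column } i \text{ of } A\;:\;W_{ij}\text{ is lost}\}\quad\text{spans }\mathbb F_2^d.$$

If $E$ fails, then for some $j$ and some nonzero $y\in\mathbb F_2^d$, no index $i$ has both $W_{ij}$ lost and $(y^{\mathsf T}A)_i=1$. For fixed $y$, the vector $y^{\mathsf T}A$ is uniform. Hence

$$\Pr[E\text{ fails}]\le d\,2^d\,(1-2\eta^2)^{rd}\le d\,2^de^{-2d}=o(1).$$

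Now condition on $A$, on all overwritten positions and the bits written there, and on the entries of $W$ that are not lost. In both experiments, the views are then the same fixed function of the seed given to $G$. The lost entries are still independent and uniform. So if $E$ holds, the columns of $AW$ are independent and uniform, exactly like those of $S$. ∎

### 3.2 Evaluating the Best Prover

Fix a polynomial-time verifier $\mathcal V$ with communication bound $c$. Let $\mathrm{val}_\rho(z)$ be the maximum, over all prover strategies, of the probability that $\mathcal V$ accepts when its oracle is a $\rho$-noisy copy of $z$.

**Claim 3.2.** *Given $z$ and $\rho$, a randomized algorithm running in time $2^{O(c)}\mathrm{poly}(n)$ outputs a number in $[0,1]$ whose expected distance from $\mathrm{val}_\rho(z)$ is at most $1/20$.*

*Proof.* Using self-delimiting messages and dummy bits, we may assume that the parties alternate in sending single bits, $\ell=O(c)$ in all. For $\tau\in\{0,1\}^\ell$, let $a(\tau)$ be the probability that $\mathcal V$, when fed the prover's bits of $\tau$, sends the verifier's bits of $\tau$ and accepts. This probability is over its coins and its noise.

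A deterministic prover is accepted with probability $\sum a(\tau)$, summed over the transcripts consistent with its strategy. Thus $\mathrm{val}_\rho(z)$ is the value of the binary tree with leaves $a(\tau)$, in which prover nodes take maxima and verifier nodes take sums. By induction, perturbing the leaves changes this value by at most the sum of the absolute perturbations.

Estimate each $a(\tau)$ from $400\cdot4^\ell$ independent runs. Each estimate has standard deviation at most $2^{-\ell}/20$, so the expected total error is at most $1/20$. Evaluate the tree on the estimates and truncate the result to $[0,1]$. ∎

### 3.3 A Noisy Prover or an Unknown Noise Rate

**Theorem 3.3** (Formal version of Theorem 1.1). *Under Assumption 2.2, fix $\varepsilon,\eta\in(0,1/2)$ and let $\mathcal L\in\mathsf{NC}^1$ be as above. Consider a noisy IPP for $\mathcal L$ with proximity parameter $\varepsilon$ and a polynomial-time verifier, in either of these settings:*

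1. *The rates are known constants $\eta_P,\eta_V\in[\eta,1/2)$.*
2. *The verifier's rate is unknown, with a constant bound $\eta_b\in[\eta,1/2)$. The honest prover may be clean or noisy, and may know the verifier's rate.*

*Then its communication is $\Omega(n)$ on the input lengths $n=(2r+\lambda)d^2$, whatever its query complexity, number of rounds and prover running time.*

*Proof.* Take views $(u,v)$ at rates $(\eta_P,\eta_V)$ in Setting 1, and at rates $(\eta_b,\eta_b)$ in Setting 2. We define a function $F$ of the views and a score $p$ of the input.

- In Setting 1, $F(u,v)$ is the acceptance probability when $\mathcal P$ has oracle $u$ and $\mathcal V$ has oracle $v$. The score is $p(z)=\mathrm{val}_{\eta_V}(z)$.
- In Setting 2, $F(u,v)=\mathrm{val}_0(v)$. The score is $p(z)=\mathbb E_v[\mathrm{val}_0(v)]$, where $v$ is an $\eta_b$-noisy copy of $z$.

Write $\overline F(z)$ for the mean of $F$ over the views of $z$. Three facts hold in both settings.

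(a) *If $z\in\mathcal L$, then $\overline F(z)\ge2/3$.* In Setting 1 this is completeness. In Setting 2 it follows from completeness at rate $\eta_b$: once the verifier's oracle $v$ is fixed, the honest prover does no better than the best prover for $v$.

(b) *For every $z$, we have $p(z)\ge\overline F(z)$.* In Setting 1, a prover who knows $z$ can sample $u$ and run $\mathcal P$. In Setting 2 the two sides are equal.

(c) *For uniform $z$, we have $\mathbb E[p(z)]\le1/3+o(1)$.* In Setting 1 this follows from soundness and Lemma 3.1(1). In Setting 2, $v$ is itself uniform, and the same verifier must be sound at rate $0$. So we apply that argument to the input $v$.

Using (b), then Lemma 3.1(2), and then (a), we obtain

$$\mathbb E\big[p(A,W,G(S))\big]\ \ge\ \mathbb E\big[\overline F(A,W,G(S))\big]\ \ge\ \mathbb E\big[\overline F(A,W,G(AW))\big]-o(1)\ \ge\ \tfrac23-o(1).\tag{1}$$

Given a challenge $y\in\{0,1\}^{\lambda k}$, the distinguisher samples uniform $A,W$ and sets $z=(A,W,y)$. In Setting 1 it estimates $\mathrm{val}_{\eta_V}(z)$ using Claim 3.2. In Setting 2 it samples $v$ and estimates $\mathrm{val}_0(v)$. It outputs $1$ with probability equal to the estimate.

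By (1) and (c), its advantage is at least $1/3-2/20-o(1)>1/5$, and its running time is $2^{O(c)}\mathrm{poly}(n)$. Since $n=O(k)$, there is a constant $\sigma>0$ for which this time is below $2^{\alpha k}$ when $c=\lfloor\sigma n\rfloor$ and $d$ is large. If the protocol used at most $\sigma n$ bits for infinitely many $d$, this would contradict Assumption 2.2. ∎

**Remark 3.4** (Avoiding rate zero). Setting 2 remains impossible if soundness is required only at one positive rate $\rho<\eta_b$. Let $\theta=(\eta_b-\rho)/(1-2\rho)$, and define $\mathcal L$ with $\eta\le\theta$. Take the views at rate $\theta$ and replace $\mathrm{val}_0$ by $\mathrm{val}_\rho$. Fact (a) still holds because $\theta$-noise followed by $\rho$-noise is $\eta_b$-noise, as in [AGR26]. The rest of the proof is unchanged.

## 4 Noisy PAC Verification

### 4.1 Definitions

For $f:\mathbb F_2^n\to\{-1,1\}$, let $\chi_\gamma(x)=(-1)^{\langle\gamma,x\rangle}$ and $\widehat f(\gamma)=\mathbb E_x[f(x)\chi_\gamma(x)]$. Orthogonality of the characters gives the standard identities

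$$\sum_\gamma\widehat f(\gamma)^2=1,\qquad \sum_\gamma\widehat f(\gamma)^4=\mathop{\mathbb E}_{x,y,z}\big[f(x)f(y)f(z)f(x+y+z)\big].\tag{2}$$

Let $f^P$ and $f^V$ be independent noisy copies of $f$, at rates $\eta_P$ and $\eta_V$. The honest prover queries $f^P$. The verifier receives samples $(x,f^V(x))$ with independent uniform $x$. A cheating prover is unbounded and knows $f$, $f^P$ and the rates.

**Definition 4.1** (Gap). *For a nonempty set $\Lambda\subseteq\mathbb F_2^n$, let*

$$\mathrm{gap}_f(\Lambda)=\max\Big\{0,\ \max_{\gamma\notin\Lambda}|\widehat f(\gamma)|-\min_{\gamma\in\Lambda}|\widehat f(\gamma)|\Big\}\in[0,1],$$

*where an empty maximum is $0$. The set $\Lambda$ is* $\varepsilon$-top *for $f$ if $\mathrm{gap}_f(\Lambda)\le\varepsilon$.*

This is the notion of an $\varepsilon$-top set used in [GJK+24, AGR26]. Corresponding coefficients of two Boolean functions $f$ and $f'$ differ by at most $2\Delta(f,f')$, so

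$$|\mathrm{gap}_f(\Lambda)-\mathrm{gap}_{f'}(\Lambda)|\le4\Delta(f,f').\tag{3}$$

To make the honest prover efficient, we use the ordinary noiseless Goldreich–Levin algorithm.

**Theorem 4.2** ([GL89, KM93]). *Given query access to $h:\mathbb F_2^n\to\{-1,1\}$ and parameters $\kappa,\delta\in(0,1)$, one can compute in time $\mathrm{poly}(n,1/\kappa,\log(1/\delta))$ a list that, with probability at least $1-\delta$, contains every $\gamma$ with $|\widehat h(\gamma)|\ge\kappa$.*

### 4.2 Random Restrictions Preserve the Gap

**Lemma 4.3.** *Let $f:\mathbb F_2^n\to\{-1,1\}$, let $\Lambda\subseteq\mathbb F_2^n$ have size $t\ge1$, and let $0<\kappa\le1/5$. Put $K=t+\kappa^{-6}$ and suppose that $M=2^s\ge K^3$. For independent uniform $B\in\mathbb F_2^{n\times s}$ and $b\in\mathbb F_2^n$, define $g(u)=f(Bu+b)$ on $\mathbb F_2^s$. Then*

$$\mathbb E\,\big|\mathrm{gap}_g(B^{\mathsf T}\Lambda)-\mathrm{gap}_f(\Lambda)\big|\le3\kappa.$$

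*Proof.* Any three distinct vectors of the form $(u,1)$ are linearly independent over $\mathbb F_2$. Hence the points $Bu+b$ are uniform and 3-wise independent. Let $H=\Lambda\cup\{\gamma:|\widehat f(\gamma)|>\kappa^3\}$. By (2), we have $|H|\le K$ and $\sum_{\gamma\notin H}\widehat f(\gamma)^4\le\kappa^6$. Note also that $K^2/M\le\kappa^6$. We show that three events are likely.

(i) *$B^{\mathsf T}$ is injective on $H$.* Two distinct vectors have the same image with probability $1/M$. So the number $C$ of colliding pairs in $H$ satisfies $\Pr[C>0]\le\mathbb E[C]\le\kappa^6$.

(ii) *For all $\gamma\in H$, $|\widehat g(B^{\mathsf T}\gamma)|$ is within $\kappa$ of $|\widehat f(\gamma)|$.* The variable

$$X_\gamma:=\chi_\gamma(b)\,\widehat g(B^{\mathsf T}\gamma)=\frac1M\sum_u f(Bu+b)\,\chi_\gamma(Bu+b)$$

has mean $\widehat f(\gamma)$ and variance at most $1/M$. By Chebyshev's inequality, (ii) fails with probability at most $K/(\kappa^2M)\le\kappa^4$.

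(iii) *For all $a\notin B^{\mathsf T}H$, $|\widehat g(a)|\le\kappa$.* Apply the second identity in (2) to $g$. Three uniform points of $\mathbb F_2^s$ are distinct except with probability at most $3/M$. Distinct points have independent uniform images under $u\mapsto Bu+b$, and this map preserves sums of three points. Therefore

$$\mathbb E\sum_a\widehat g(a)^4\le\sum_\gamma\widehat f(\gamma)^4+\frac3M.$$

The terms with $a\in B^{\mathsf T}H$ contribute at least $\sum_{\gamma\in H}X_\gamma^4-C$ to $\sum_a\widehat g(a)^4$, since each colliding pair causes an overcount of at most $1$. Also, $\mathbb E[X_\gamma^4]\ge\widehat f(\gamma)^4$ by convexity. Subtracting gives

$$\mathbb E\sum_{a\notin B^{\mathsf T}H}\widehat g(a)^4\le\sum_{\gamma\notin H}\widehat f(\gamma)^4+\frac3M+\mathbb E[C]\le3\kappa^6.$$

By Markov's inequality, (iii) fails with probability at most $3\kappa^2$.

All three events hold except with probability at most $5\kappa^2\le\kappa$. When they hold, $B^{\mathsf T}$ matches $\Lambda$ with $B^{\mathsf T}\Lambda$, and $H\setminus\Lambda$ with $B^{\mathsf T}H\setminus B^{\mathsf T}\Lambda$. Matched coefficients have magnitudes within $\kappa$ of each other. All unmatched coefficients of $f$ and $g$ have magnitude at most $\kappa$. So the inner maximum and the minimum in Definition 4.1 each move by at most $\kappa$, and the gaps differ by at most $2\kappa$. When an event fails, the gaps differ by at most $1$. ∎

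### 4.3 Verifying Heavy Fourier Coefficients

**Theorem 4.4** (Formal version of Theorem 1.2). *Let $\varepsilon,\delta\in(0,1)$ and $1\le t\le2^n$. There is a 3-message protocol in which the verifier either rejects or outputs a set $\Lambda$ of size $t$, such that the following hold for every $f$ and all rates $\eta_P,\eta_V\le\varepsilon/100$. The honest parties are not told the rates.*

- ***Completeness.*** *With the honest prover, the verifier outputs an $\varepsilon/3$-top set with probability at least $1-\delta-\nu$.*
- ***Soundness.*** *With any prover, the verifier outputs a set that is not $\varepsilon$-top with probability at most $\delta+\nu$.*

*Here $\nu=2\exp(-\varepsilon^22^n/5000)$, which is negligible when $1/\varepsilon\le\mathrm{poly}(n)$. The verifier uses $O(\varepsilon^{-2}\log(3/\delta))$ samples. The communication is $n\cdot\mathrm{poly}(t,1/\varepsilon)\cdot\log(3/\delta)$, and both parties run in time $\mathrm{poly}(n,t,1/\varepsilon,\log(1/\delta))$.*

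*Proof.* Let $\kappa=\varepsilon/100$ and $T=\lceil\kappa^{-2}\ln(3/\delta)\rceil$, and let $s$ be the least integer allowed by Lemma 4.3. The protocol is as follows. The verifier rejects any malformed message.

1. $\mathcal P$ sends a set $\Lambda\subseteq\mathbb F_2^n$ of size $t$.
2. For each $i\in[T]$, $\mathcal V$ draws a sample $(x_i,y_i)$ and uniform $B_i\in\mathbb F_2^{n\times s}$ and $u_i\in\mathbb F_2^s$. It sends $B_i$ and $b_i=x_i+B_iu_i$.
3. $\mathcal P$ sends tables $\tilde g_1,\dots,\tilde g_T:\mathbb F_2^s\to\{-1,1\}$.
4. Let $m_i=1$ if $\tilde g_i(u_i)\ne y_i$, and $m_i=0$ otherwise. $\mathcal V$ outputs $\Lambda$ if
$$Z:=\frac1T\sum_{i=1}^T\Big(\mathrm{gap}_{\tilde g_i}(B_i^{\mathsf T}\Lambda)+4m_i\Big)\le50\kappa,$$
and rejects otherwise.

By Hoeffding's inequality, both $f^P$ and $f^V$ are within distance $2\kappa$ of $f$, except with probability $\nu$. Fix any two such copies. The noise plays no further role.

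Since the $x_i$ are uniform, all the $B_i$, $b_i$ and $u_i$ are mutually independent and uniform, and they are independent of $\Lambda$. Each use of Hoeffding's inequality below fails with probability at most $e^{-2\kappa^2T}\le\delta/3$.

**Completeness.** The honest prover applies Theorem 4.2 to $f^P$ and pads the list to size at least $t$. It estimates each listed coefficient to within $\kappa/2$ by sampling, and lets $\Lambda$ consist of the $t$ largest in estimated magnitude. It runs these steps with total failure probability $\delta/3$. When they succeed, $\mathrm{gap}_{f^P}(\Lambda)\le\kappa$, and (3) gives $\mathrm{gap}_f(\Lambda)\le9\kappa<\varepsilon/3$. Fix such a set $\Lambda$.

The prover then sends $\tilde g_i(u)=f^P(B_iu+b_i)$. By Lemma 4.3 applied to $f^P$, the gaps in Step 4 have mean at most $4\kappa$. The bits $m_i$ have mean $\Delta(f^P,f^V)\le4\kappa$. Except with probability $2\delta/3$, both averages are at most $5\kappa$. Then $Z\le25\kappa$, and the verifier outputs $\Lambda$.

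**Soundness.** Fix the cheating prover's coins, and suppose that its set $\Lambda$ is not $\varepsilon$-top. By (3), $\mathrm{gap}_{f^V}(\Lambda)>92\kappa$. Let $g_i(u)=f^V(B_iu+b_i)$, so that $y_i=g_i(u_i)$. By Lemma 4.3 applied to $f^V$ and Hoeffding's inequality, except with probability $\delta/3$,

$$\frac1T\sum_i\mathrm{gap}_{g_i}(B_i^{\mathsf T}\Lambda)\ge88\kappa.$$

Now condition on the verifier's whole message. This fixes every $g_i$ and $\tilde g_i$, while the $u_i$ remain independent and uniform. So the $m_i$ are independent with means $\Delta(\tilde g_i,g_i)$. Except with probability $\delta/3$,

$$\frac1T\sum_i m_i\ge\frac1T\sum_i\Delta(\tilde g_i,g_i)-\kappa.$$

When both bounds hold, (3) gives

$$Z\ \ge\ \frac1T\sum_i\Big(\mathrm{gap}_{g_i}(B_i^{\mathsf T}\Lambda)-4\Delta(\tilde g_i,g_i)+4m_i\Big)\ \ge\ 84\kappa,$$

and the verifier rejects.

**Complexities.** The verifier uses $T$ samples. The parties exchange $tn+T(n(s+1)+2^s)$ bits, where $2^s\le2(t+\kappa^{-6})^3$. The verifier computes $T$ Fourier transforms of size $2^s$. After finding $\Lambda$, the prover makes $T2^s$ further queries. ∎

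### 4.4 Extension to a Very Noisy Verifier

Section 5.5 of [AGR26] also allows an arbitrary *known* verifier rate $\eta_V<1/2$, as long as the prover's rate is small. Our protocol covers this case, with $\eta_P\le\varepsilon/100$. Replace $m_i$ by $m_i'=(m_i-\eta_V)/(1-2\eta_V)$, and multiply $T$ by $\lceil(1-2\eta_V)^{-2}\rceil$.

Persistent noise on the samples can be coupled with fresh noise so that the two agree unless a sample point repeats. This costs at most $T^22^{-n}$ in the error. With fresh noise, let $g_i(u)=f(B_iu+b_i)$. Given the transcript, the $m_i$ are independent with means $\eta_V+(1-2\eta_V)\Delta(\tilde g_i,g_i)$. Thus $m_i'$ has mean $\Delta(\tilde g_i,g_i)$ and lies in an interval of length $1/(1-2\eta_V)$. The larger $T$ compensates for this range in Hoeffding's inequality, and the proof of Theorem 4.4 applies with $f$ in place of $f^V$.
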